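\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\pr{{\rm Pr}}
\def\E{{\mathbb E}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newenvironment{proof}{\noindent {\sc Proof:}}{$\Box$ \medskip}

\title{Partition trees with a square-root potential\\ for exact nearest neighbor search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dasgupta and Sinha bounded the probability that a randomized partition tree misses the nearest neighbor by a sum of potentials, $\sum_i \Phi_i$, with one term for each level of the tree. We give a tree of linear size, also searched by scanning a single leaf, whose failure probability is $O(\Psi)$ for a new potential $\Psi \leq 8(\sum_i \Phi_i^2)^{1/2}$. This holds for all data sets and queries, and costs only an additive polylogarithmic term in the query time. For $k$ neighbors, the factor $k$ in the earlier bounds can be reduced to $\log^{3/2} k$. For two neighbors, we show that no scheme that partitions the data and scans one part can improve on $\Psi$ by more than a constant factor in general. Finally, a forest of these trees, about as large as the data itself, answers every query exactly, and does so quickly whenever $\Psi$ is below an absolute constant.
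\end{abstract}

\section{Introduction}

In nearest neighbor (NN) search, we preprocess a set $S$ of $n$ points in $\R^d$ so that the points closest to a query $q$ can be found quickly. One of the simplest methods is to divide $S$ recursively into leaves of at most $n_o$ points, send $q$ to one leaf, and scan it. This is called {\it defeatist search}. It is fast and needs little memory, but it may miss the nearest neighbor.

\citet{DS13} gave a bound on the chance of a miss that applies to every data set and every query. Write $r_1 \leq r_2 \leq \cdots \leq r_n$ for the distances from $q$ to the data, and define
$$ \Phi_{k,m} \ = \ \frac{1}{m} \sum_{i=k+1}^m \frac{(r_1 + \cdots + r_k)/k}{r_i}, \qquad \Phi_m = \Phi_{1,m}. $$
Let $m_0 = n_o < m_1 < \cdots$ be the geometric sequence of cell sizes from a leaf to the root. Their main result is that two kinds of spill tree, with overlap $\alpha < 1/2$, fail with probability at most $(1/2\alpha) \sum_i \Phi_{m_i}$, and that the random projection (RP) tree fails with probability at most $\sum_i \Phi_{m_i} \ln (2e/\Phi_{m_i})$. For $k$ neighbors, $k\Phi_{k,m}$ takes the role of $\Phi_m$.

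Later work has made the projections cheaper while keeping guarantees of this form \citep{SK17,RS19}. Other recent analyses assume a distribution on the data or the queries \citep{BD26,KPW26}. To our knowledge, the sum over levels has remained the best general bound for defeatist search.

Results on hashing suggest that this sum is too large. Random hyperplanes are not the best way to divide Euclidean space: carving out random balls separates nearby points less often, by a factor of about $\sqrt{\log n}$ \citep{CCGGP98,AI08}. The difficulty is that locating a point among the balls takes time exponential in the dimension, even after projection to $\log n$ dimensions. By carving blocks of coordinates separately, \citet{KPP26} come within a factor $O(\sqrt{\epsilon^{-1} \log\log n})$ of ball carving at one given scale, in time about $n^\epsilon$ per point. They apply the same idea to NN search, and announce a near-linear time version that is optimal up to powers of $\log \log n$. There are also hashing methods that adapt to the distances around a query \citep{AAP17,CPT18}; these consult many hash tables and inherit the cost of the underlying hash function.

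This leaves two questions. How small can the failure probability be if each point is stored once, one leaf is scanned, and routing is fast? And can failure be avoided altogether with comparable resources? Las Vegas hashing \citep{W19} never errs, but its time bound holds only in expectation. Structures that work for all queries at once \citep{CN20,AHKO26} are obtained by making roughly $d$ copies. Both lines of work concern approximate answers.

\subsection{A tree with many-way splits}

Our structure, the {\it carving tree}, is shown in Figure~\ref{alg:tree}. It uses random hash functions $h_j$, $j \in \Z$, where $h_j$ tends to keep together points at distance much less than $2^j$. The tree is grown in {\it phases}. A phase begins with a cut by a sphere of random radius. The points inside the sphere are then split by finer and finer hash functions, until every part has at most half of the points with which the phase began or is small enough to be a leaf. The sphere cuts keep the tree shallow regardless of the aspect ratio of the data.

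\begin{figure}[ht]
\begin{quote}
\begin{tabbing}
{\tt MakeTree}($S'$) \\
\ \ \ \= If $|S'| \leq n_o$: return a leaf holding $S'$ \\
 \> For $c \in S'$, let $R(c)$ be the least $R$ with $|S' \cap B(c,R)| > |S'|/2$ \\
 \> Among $\lceil \log_2 4n \rceil$ independent uniform draws from $S'$, let $c$ minimize $R = R(c)$ \\
 \> Draw $\theta$ uniformly from $[0,1]$ and set $I = S' \cap B(c, R n^\theta)$ \\
 \> Return a sphere cut with children {\tt Refine}($I, \lceil \log_2 nR \rceil, |S'|/2$) and {\tt MakeTree}($S' \setminus I$) \\[6pt]
{\tt Refine}($S', j, m$) \\
 \> If $|S'| \leq \max(m, n_o)$: return {\tt MakeTree}($S'$) \\
 \> Group the points of $S'$ by their value under $h_j$ \\
 \> Return a hash split of level $j$, with a child {\tt Refine}($G, j-1, m$) for each group $G$
\end{tabbing}
\end{quote}
\caption{The carving tree is {\tt MakeTree}($S$). Balls are closed and $n = |S|$ throughout. Empty children are dropped, and a node with only one child is replaced by that child. A query whose hash value matches no child goes to the first child.}
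\label{alg:tree}
\end{figure}

We assume that the data points are distinct and that $2 \leq n_o < n$. Time and space are measured on a real RAM with the floor function, so that one distance computation costs $O(d)$. Ties between distances are broken in any fixed way.

\subsection{Bounds on the failure probability}

For a single neighbor, the behavior of the carving tree is governed by
$$ \Psi \ = \ \max_{n_o/2 < m \leq n} \ \frac{r_1}{r_m} \sqrt{\log_2 \frac{8m}{n_o}} . $$
Our main result (Theorem~\ref{thm:main}) is that defeatist search fails with probability $O(\Psi)$. We show that $\Psi \leq 8 (\sum_i \Phi_{m_i}^2)^{1/2}$ (Lemma~\ref{lem:compare}). Thus the $\ell_1$ norm of the level potentials is replaced by something no larger than a constant times their $\ell_2$ norm. Up to constants, the new bound is never worse, and it is better by a factor $\sqrt{\log (n/n_o)}$ when the levels contribute equally. The table gives orders of magnitude for $d \geq \log_2 n$.

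\begin{center}
\begin{tabular}{l|lll}
 & Size & Query time & Failure probability \\ \hline
RP tree & $nd$ & $d(n_o + \log n)$ & $\sum_i \Phi_{m_i} \ln (2e/\Phi_{m_i})$ \\
Spill tree & superlinear & $d(n_o + \log n)$ & $\sum_i \Phi_{m_i}/\alpha$ \\
Carving tree & $nd$ & $d(n_o + \log n) + \polylog n$ & $\Psi$ \\
Carving forest & $nd + d \polylog (nd)$ & $d(n_o + \polylog (nd))$ if $\Psi \leq c$ & none
\end{tabular}
\end{center}

The improvement goes further in three respects.
\begin{itemize}
\item For $k$ neighbors, the failure probability is at most $O(\log^{3/2} 2k)$ times the same potential with $r_k$ in place of $r_1$. The earlier bounds grow linearly in $k$.
\item The last row of the table is a single structure that is correct for {\it all} queries, with a deterministic search procedure and a worst-case time bound (Theorem~\ref{thm:forest}). Here $c>0$ is an absolute constant. So any query for which the earlier bounds promise a small enough constant failure probability is now answered quickly and with certainty.
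\item The factor $\sqrt{\log (m/n_o)}$ is needed by every scheme that scans one part of a partition, already for $k=2$ (Theorem~\ref{thm:lower}). The RP tree does not attain it (Theorem~\ref{thm:rp}), so a sharper analysis of that tree could not have given our bound.
\end{itemize}
The constants, and the exponents in the polylogarithmic terms, are large. We make no claim about practical performance.

Several ingredients are borrowed. Our hash function uses random balls in short blocks of coordinates, as in the work cited above. It joins the blocks by the method of \citet{KORW08}, who cover space with randomly shifted level sets of a product density. Their method takes time exponential in the number of factors; ours is fast because each factor is a whole block, held in a table, and there are only $O(\log \log n)$ blocks. Splitting by distance appears in \citet{DF08}, and refining hash buckets until they are small in \citet{BCG05}. The forest combines the voting rule of \citet{H16}, the fast rotation of \citet{AC09}, and a union bound over a net of queries, as in \citet{CN20} and \citet{AHKO26}.

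\section{A smaller potential function}

For any $y \in \R^d$, let $r_m(y)$ be the distance from $y$ to its $m$th closest data point. Define
$$ \ell_m = \log_2 \frac{8m}{n_o}, \qquad \rho(y) = \min_{n_o/2 < m \leq n} \frac{r_m(y)}{\sqrt{\ell_m}} . $$
One can think of $\rho(y)$ as the hashing scale at which the cell of $y$ shrinks to $n_o$ points. In this range of $m$ we have $m \geq 2$ and $\ell_m > 2$. Hence $\rho$ is positive, and it is $1$-Lipschitz because each $r_m$ is. For integers $1 \leq k \leq n$ and $p \geq 2$, set
$$ \Psi_{k,p}(q) \ = \ \frac{(r_1(q)^p + \cdots + r_k(q)^p)^{1/p}}{\rho(q)} . $$
When $k=1$, this is the potential $\Psi$ of the introduction, for every $p$.

\subsection{How does $\Psi$ compare with $\Phi$?}

Following \citet{DS13}, in this comparison we treat the cell sizes as integers.

\begin{lemma}
Let $1/2 \leq \beta < 1$, and let $m_i = n_o/\beta^i$ run from $n_o$ up to $n$. If $k \leq n_o/4$, then
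$$ \Psi_{k,p}(q) \ \leq \ 8 \Big( \sum_i (k \Phi_{k,m_i})^2 \Big)^{1/2} . $$
\label{lem:compare}
\end{lemma}
\begin{proof}
Let $m$ attain the minimum in $\rho(q)$. If $m_i \leq 2m$, then $\min(m,m_i) - k \geq m_i/4$. That many terms of $\Phi_{k,m_i}$ have denominator at most $r_m$, so $k\Phi_{k,m_i} \geq (r_1 + \cdots + r_k)/(4r_m)$. This applies to $i=0$ and to all $0 \leq i \leq \log_2 (m/n_o)$, and therefore to at least $\max(1, \ell_m - 3) \geq \ell_m/4$ indices. Thus
$$ \sum_i (k\Phi_{k,m_i})^2 \ \geq \ \frac{\ell_m}{64} \cdot \frac{(r_1 + \cdots + r_k)^2}{r_m^2} \ \geq \ \frac{\Psi_{k,p}(q)^2}{64}. $$
\end{proof}

\subsection{How a random hash acts on a small group of points}

The hash function is built from a periodic family of disjoint bumps. The following lemma is proved in the appendix.

\begin{lemma}
Let $s \geq 2$ be an integer and $\lambda = 4s$. In expected time $s^{O(s)}$ one can construct a locally finite set $Z \subset \R^s$, invariant under translation by $\lambda \Z^s$, and functions $f_z : \R^s \to [0,1]$ for $z \in Z$, with $f_{z+t}(y+t) = f_z(y)$ for $t \in \lambda\Z^s$, such that:
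\begin{enumerate}
\item[(a)] Each $f_z$ is $4\sqrt{s}$-Lipschitz and vanishes outside $B(z, \sqrt{s})$.
\item[(b)] At each point, at most one $f_z$ is nonzero.
\item[(c)] The sum $F = \sum_z f_z$ equals $1$ on at least a $1/44$ fraction of $[0,\lambda)^s$.
\item[(d)] Using a table of size $s^{O(s)}$, one can find $F(y)$, and the $z$ with $f_z(y) > 0$ if any, in time $s^{O(1)}$.
\end{enumerate}
\label{lem:bumps}
\end{lemma}

Choose $s \geq 2$ of order $\log n/\log \log n$, small enough that the table takes $O(n)$ space and expected time. From now on the bumps are fixed. Let
$$ b = \lceil (2 \log_2 4n)/s \rceil = O(\log \log n), \qquad K = sb = O(\log n). $$
Note that $K \geq 2\ell_m$ for all $m \leq n$. Write $y \in \R^K$ as $b$ blocks $y^{(1)}, \ldots, y^{(b)} \in \R^s$, and for $w = (z_1, \ldots, z_b) \in Z^b$ put
$$ a_w(y) \ = \ f_{z_1}(y^{(1)}) \cdots f_{z_b}(y^{(b)}) . $$
At each point at most one $a_w$ is nonzero, and $a_w$ vanishes outside $B(w, \sqrt{K})$.

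Fix an integer $p \geq 2$ and let $M = 44^b K = \polylog n$. Independently draw a $K \times d$ matrix $A$ with i.i.d.\ $N(0,1/K)$ entries, uniform shifts $\xi_0, \ldots, \xi_M \in [0,\lambda)^K$, and uniform thresholds $\theta_1, \ldots, \theta_M \in [0,1]$. Say that round $t \geq 1$ {\it captures} $y \in \R^K$ with label $w$ if $a_w(y + \xi_t)^p > \theta_t$. Define
$$ h(x) \ = \ \begin{cases} (t,w) & \mbox{if $t$ is the first round to capture $Ax$, and the label is $w$,} \\ (0, \lfloor Ax + \xi_0 \rfloor) & \mbox{if no round captures $Ax$.} \end{cases} $$
Given $Ax$, this takes $\polylog n$ time to evaluate, in the worst case. A given round captures a given point with probability $\kappa = \mu^b$, where $\mu \geq 1/44$ is the mean of $F^p$ over a period. So a point escapes all rounds with probability at most $e^{-K}$.

We first show that nearby points usually stay together.

\begin{lemma}
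Pick any $x_0, \ldots, x_k \in \R^d$ and let $\delta = (\sum_i \|x_i - x_0\|^p)^{1/p}$. With $C_1 = 163$,
$$ \pr(\mbox{$h$ is not constant on $x_0, \ldots, x_k$}) \ \leq \ C_1 p^{3/2} \delta . $$
\label{lem:near}
\end{lemma}
\begin{proof}
Let $\xi$ be a uniform shift and $\alpha_{i,w} = a_w(Ax_i + \xi)$. For a family of random variables $g = (g_w)$, write $\|g\|_p = (\E \sum_w |g_w|^p)^{1/p}$, with the expectation over $A$ and $\xi$. Thus $\|\alpha_0\|_p = \kappa^{1/p}$.

We start by bounding $\|\alpha_i - \alpha_0\|_p$. The point $Y = (Ax_0 + \xi) \bmod \lambda$ is uniform and independent of $V = A(x_i - x_0)$. The latter is $N(0, \tau^2 I_K)$ with $\tau = \|x_i - x_0\|/\sqrt{K}$. For any fixed $v$, integrating along segments and applying Jensen's inequality gives
$$ \int_{\R^K} |a_w(y+v) - a_w(y)|^p \, dy \ \leq \ \int_{\R^K} |v \cdot \nabla a_w(y)|^p \, dy . $$
Sum this over one $w$ from each class modulo $\lambda \Z^K$, divide by $\lambda^K$, and average over $v = V$. By periodicity, and since a standard normal has $L^p$ norm at most $\sqrt{p}$,
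$$ \|\alpha_i - \alpha_0\|_p \ \leq \ \sqrt{p}\, \tau \Big( \E \sum_w \|\nabla a_w(Y)\|^p \Big)^{1/p} . $$
The gradient of $a_w$ vanishes almost everywhere on $\{a_w = 0\}$. So almost surely at most one term of the last sum is nonzero, and for that term,
$$ \|\nabla a_w(Y)\|^2 \ \leq \ 16 s \sum_{j=1}^b \prod_{j' \neq j} F(Y^{(j')})^2 . $$
The blocks of $Y$ are independent, so by the triangle inequality the right side has $L^{p/2}$ norm at most $16 K (\kappa/\mu)^{2/p}$. As $4 \cdot 44^{1/p} \leq 27$, we get
$$ \|\alpha_i - \alpha_0\|_p \ \leq \ 27 \sqrt{p}\, \|x_i - x_0\| \, \kappa^{1/p} . $$
Let $\Delta_w = \max_i |\alpha_{i,w} - \alpha_{0,w}|$ and $\eta = 27\sqrt{p}\,\delta$. Summing $p$th powers over $i$ gives $\|\Delta\|_p \leq \eta \kappa^{1/p}$. We may assume $p\eta \leq 1$, since the lemma is trivial otherwise.

Say that a round {\it splits} the points if it captures some of the $Ax_i$, but not all, with some particular label. By H\"older's inequality, this has probability at most
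$$ \E \sum_w \Big( \max_i \alpha_{i,w}^p - \min_i \alpha_{i,w}^p \Big)
\ \leq \ 2p \, \E \sum_w \Delta_w (\alpha_{0,w} + \Delta_w)^{p-1}
\ \leq \ 2p\eta (1+\eta)^{p-1} \kappa \ \leq \ 6 p \eta \kappa . $$
If $h$ is not constant on the points, then one of two things happens.

The first possibility is that some round $t$ splits them and no earlier round captures $Ax_0$. Given $A$, the rounds are independent, and the second condition has probability $(1-\kappa)^{t-1}$ whatever $A$ is. Summing over $t$, this case has probability at most $6p\eta = 162 p^{3/2} \delta$.

The second is that no round captures $Ax_0$ and the shifted unit grid separates the points. Coordinate $j$ of the grid does so with probability at most $2\,\E \max_i |(A(x_i - x_0))_j| \leq 2\delta\sqrt{p/K}$. This case has probability at most $2 e^{-K} \sqrt{pK}\, \delta \leq \sqrt{p}\,\delta$.
\end{proof}

Next we show that distant points rarely collide. The proof uses only the size of the cells and their invariance under shifts.

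\begin{lemma}
If $h(x) = h(x')$ then $\|A(x-x')\| \leq 2\sqrt{K}$. Moreover, for any $x, x' \in \R^d$,
$$ \pr(h(x) = h(x')) \ \leq \ \left( 1 + \frac{\|x-x'\|^2}{2K} \right)^{-K/4} . $$
\label{lem:far}
\end{lemma}
\begin{proof}
The shifts and thresholds define a partition of $\R^K$ in which each cell lies in a ball of radius $\sqrt{K}$. This gives the first claim.

For the second, let $x \neq x'$ and let $g$ be the $N(0,\tau^2 I_K)$ density, with $\tau^2 = \|x-x'\|^2/K$. The partition is $\lambda\Z^K$-periodic and independent of $A$, and its law is invariant under all translations. So we may add a uniform shift to both $Ax$ and $Ax'$, and obtain
$$ \pr(h(x) = h(x')) \ = \ \lambda^{-K} \, \E \sum_W \int_W \int_W g(y-y') \, dy' \, dy . $$
Here $W$ ranges over one cell from each class modulo $\lambda \Z^K$. The volumes of these cells add up to $\lambda^K$.

Translate $W$ so that it lies in $B(0,\sqrt{K})$. Put $\varphi(y) = e^{-\|y\|^2/4}$ and $a = \tau^2/2$. Since $g$ is symmetric and $1 \leq (u + 1/u)/2$ for $u>0$,
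$$ \int_W \int_W g(y-y') \, dy' \, dy \ \leq \ \int_W \int_W g(y-y') \frac{\varphi(y')}{\varphi(y)} \, dy' \, dy \ \leq \ \int_W \frac{(g * \varphi)(y)}{\varphi(y)} \, dy . $$
For $\|y\|^2 \leq K$, the Gaussian convolution formula and the inequality $a/(1+a) \leq \ln (1+a)$ give
$$ \frac{(g * \varphi)(y)}{\varphi(y)} \ = \ (1+a)^{-K/2} \exp\left( \frac{\|y\|^2}{4} \cdot \frac{a}{1+a} \right) \ \leq \ (1+a)^{-K/4} . $$
Summing over $W$ finishes the proof.
\end{proof}

\subsection{At what scale does a cell become small?}

Draw two independent copies $h^{(0)}, h^{(1)}$ of the hash function, and for $j \in \Z$ set
$$ h_j(x) \ = \ h^{(j \bmod 2)}(x/2^j) . $$
Consecutive levels are then independent, which is all the independence we need. Two matrix-vector products serve for all levels. Call $x \in S$ {\it crowded at level $j$} if more than $n_o$ data points have the same value as $x$ under $h_j$.

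\begin{lemma}
A point $x \in S$ is crowded at level $j$ with probability at most $64 \cdot 4^j/\rho(x)^2$.
\label{lem:crowded}
\end{lemma}
\begin{proof}
Let $t = \rho(x)/2^j$; we may assume $t \geq 8$. For $m > n_o/2$ we have $r_m(x)^2/4^j \geq t^2 \ell_m$. By Lemma~\ref{lem:far}, the $m$th closest point to $x$ collides with $x$ with probability at most
$$ \left( 1 + \frac{t^2 \ell_m}{2K} \right)^{-K/4}
\leq \ \left( 1 + \frac{t^2}{4} \right)^{-\ell_m/2}
\leq \ \left( \frac{2}{t} \right)^{\ell_m}
\leq \ \frac{4}{t^2} \, 4^{-(\ell_m - 2)}
\ = \ \frac{4}{t^2} \left( \frac{n_o}{2m} \right)^2 . $$
The first step is Bernoulli's inequality with exponent $K/(2\ell_m) \geq 1$. Since $\sum_{m > n_o/2} (n_o/2m)^2 \leq 1 + n_o/2 \leq n_o$, the expected number of such collisions is at most $4n_o/t^2$. Crowding requires more than $n_o/2$ of them. By Markov's inequality its probability is at most $8/t^2$.
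\end{proof}

\section{Carving trees and forests}

\subsection{A single tree}

We add one rule to Figure~\ref{alg:tree}. If any phase goes through more than $\lceil \log_2 (4Kn^5) \rceil + 1$ hash levels, we discard the tree and begin again with new hash functions.

\begin{lemma}
Each attempt succeeds with probability at least $1/2$. The resulting tree has $O(n)$ nodes and height $O(\log^2 n)$, and at most $\log_2 n$ sphere cuts lie on any root-to-leaf path.
\label{lem:height}
\end{lemma}
\begin{proof}
Consider the construction without the restart rule. It ends almost surely, since by Lemma~\ref{lem:far} distinct points are separated at all sufficiently fine levels. Along any path, the number of points at least halves from one phase to the next. So a path meets at most $\log_2 n$ phases. The sets that begin phases are distinct, nested or disjoint, and not singletons, so there are at most $n$ phases in all. There are $O(n)$ nodes because each internal node has at least two nonempty children.

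Looking at a single coordinate shows that $\pr(\|Av\| \leq \epsilon \|v\|) \leq \epsilon\sqrt{K}$ for $v \neq 0$. Take $\epsilon = 1/(n^4 \sqrt{K})$. With probability at least $1 - 1/n^2$, neither of the two matrices shrinks any difference of data points by this much. In that case, data points that agree under $h_j$ are within distance $2Kn^4 2^j$.

For a phase that begins with $S'$, let $G$ be a subset of least diameter among those with more than $|S'|/2$ points. With probability at least $1 - 1/(4n)$, one of the trial centers lies in $G$, and then $R$ is at most the diameter of $G$. The first level $j_0$ satisfies $2^{j_0} < 2nR$. So the groups at level $j_0 - \lceil \log_2 (4Kn^5) \rceil$ have diameter less than $R$. They therefore have at most $|S'|/2$ points, and the phase ends. The chance of a restart is at most $1/n^2 + 1/4 \leq 1/2$.
\end{proof}

Define the {\it width} of a hash split of level $j$ to be $2^j$. The width of a sphere cut, as seen from $y$, is $\max(R, \|y - c\|)$. Call $y$ {\it $\omega$-clear} if every internal node on its path has width at least $\omega$ as seen from $y$. Part (a) of the next lemma gives the main theorem; parts (b) and (c) are needed for the forest.

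\begin{lemma}
There is an absolute constant $C_2 \geq 1$ such that the following hold for all $x \in S$, all $y, y_1, \ldots, y_k \in \R^d$ and all $\omega > 0$. Let $\delta = (\sum_i \|y_i - x\|^p)^{1/p}$.
\begin{enumerate}
\item[(a)] $\pr(\mbox{some $y_i$ misses the leaf of $x$}) \leq C_2\, p^{3/2} \delta/\rho(x)$.
\item[(b)] If $p=2$, then $\pr(\mbox{$y$ is $\omega$-clear and misses the leaf of $x$}) \leq C_2 \|y-x\|/\omega$.
\item[(c)] If $p=2$, then $\pr(\mbox{$y$ is not $\omega$-clear}) \leq C_2 (\|y-x\| + \omega)/\rho(x)$.
\end{enumerate}
\label{lem:path}
\end{lemma}
\begin{proof}
The restart rule conditions on an event of probability at least $1/2$, so it at most doubles any probability. We can therefore ignore it. Write $\rho = \rho(x)$. We begin with three facts about the path of $x$.

\smallskip\noindent
{\it (i) Every sphere cut on the path has width at least $\rho/2$ as seen from $x$.} If the width is $D$, then $B(x,2D)$ contains $B(c,R)$, which holds more than $n_o/2$ data points. Hence $\rho \leq 2D$. This also holds for a cut that was dropped for having one child.

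\smallskip\noindent
{\it (ii) If the path has a hash split of level $j$ with $2^j < \rho/2$, then $x$ is crowded at level $j+1$.} The point $x$ lies inside the sphere of that phase. So the first level $j_0$ of the phase has $2^{j_0} \geq nR \geq \max(R, \|x-c\|) \geq \rho/2$. Thus $j < j_0$. The points at the node therefore agree under $h_{j+1}$, and there are more than $n_o$ of them.

\smallskip\noindent
{\it (iii) With probability at least $1 - 6\delta/\omega$, the points $x, y_1, \ldots, y_k$ are not separated by any sphere cut on the path that has width at least $\omega$ as seen from one of them.} We may assume $\delta \leq \omega/6$. The widths are determined before $\theta$ is drawn, and they differ by at most $2\delta$. If one is at least $\omega$, then all are at least $2\omega/3$, and their logarithms span an interval of length at most $3\delta/\omega$. A point is inside the sphere exactly when the logarithm of its width is at most $\ln R + \theta \ln n$. So the cut separates the points with conditional probability at most $3\delta/(\omega \ln n)$. Now sum over the at most $\log_2 n$ phases.

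\smallskip
For (a), some node on the path of $x$ must separate $x$ from a $y_i$. By (i), and (iii) with $\omega = \rho/2$, sphere cuts contribute at most $12\delta/\rho$. A hash split of level $j$ can do so only if $h_j$ is not constant on $x, y_1, \ldots, y_k$. By Lemma~\ref{lem:near} this has probability at most $C_1 p^{3/2} \delta/2^j$. If $2^j < \rho/2$, then by (ii) $x$ must also be crowded at level $j+1$. That event depends only on $h_{j+1}$, so it is independent of $h_j$. By Lemma~\ref{lem:crowded}, hash splits contribute at most
$$ C_1 p^{3/2} \delta \left( \sum_{2^j \geq \rho/2} 2^{-j} \ + \sum_{2^j < \rho/2} 2^{-j} \cdot \frac{256 \cdot 4^j}{\rho^2} \right) \ \leq \ \frac{260\, C_1 p^{3/2} \delta}{\rho} . $$

For (b), the node at which $y$ leaves the path of $x$ has width at least $\omega$ as seen from $y$. Sphere cuts contribute at most $6\|y-x\|/\omega$ by (iii). Hash splits contribute at most $\sum_{2^j \geq \omega} C_1 2^{3/2} \|y-x\|/2^j \leq 6 C_1 \|y-x\|/\omega$.

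For (c), we may assume $\|y-x\| + \omega \leq \rho/2$. By (a), $y$ follows the path of $x$ except with probability $O(\|y-x\|/\rho)$. By (i), all sphere cuts on that path have width at least $\rho/2 - \|y-x\| \geq \omega$ as seen from $y$. By (ii) and Lemma~\ref{lem:crowded}, the path has a hash split of width less than $\omega$ with probability at most $\sum_{2^j < \omega} 256 \cdot 4^j/\rho^2 \leq 342\, \omega^2/\rho^2 \leq 171\, \omega/\rho$.
\end{proof}

\begin{thm}
There is an absolute constant $C$ with the following property. For any $n$ distinct points in $\R^d$, any $2 \leq n_o < n$ and any integer $p \geq 2$, the carving tree stores each point in exactly one leaf, of size at most $n_o$. It occupies space $O(nd)$, is built in expected time $O(nd \log^2 n) + n \polylog n$, and supports defeatist search in worst-case time $O(d(n_o + \log n)) + \polylog n$. For every query $q$ and every $k$,
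$$ \pr(\mbox{the leaf of $q$ does not contain all of its $k$ nearest neighbors}) \ \leq \ C p^{3/2} \, \Psi_{k,p}(q) . $$
In particular:
\begin{enumerate}
\item[(a)] With $p=2$ and $k \leq n_o/4$, the failure probability is $O\big( (\sum_i (k\Phi_{k,m_i})^2)^{1/2} \big)$.
\item[(b)] With $p = \max(2, \lceil \ln k \rceil)$, it is at most
$$ O(\log^{3/2} 2k) \cdot \max_{n_o/2 < m \leq n} \frac{r_k(q)}{r_m(q)} \sqrt{\log_2 \frac{8m}{n_o}} . $$
\end{enumerate}
\label{thm:main}
\end{thm}
\begin{proof}
We may assume $\Psi_{k,p}(q) \leq 1/2$. Let $x$ be the nearest neighbor of $q$. Then $\rho(x) \geq \rho(q) - r_1(q) \geq \rho(q)/2$. Apply Lemma~\ref{lem:path}(a) with $y_1 = q$ and with $y_2, \ldots, y_k$ the other neighbors, in order. Since $\|y_i - x\| \leq 2r_i(q)$, we get the bound with $C = 4C_2$. Part (a) follows from Lemma~\ref{lem:compare}, and part (b) from $k^{1/p} \leq e$.

It remains to describe the implementation. A sphere cut stores its radius and the index of its center. A hash split stores its level and the index of one representative from each child, sorted by hash value. Thus the nodes take $O(n)$ words in all. A query finds its child by binary search, recomputing the hash values of representatives as needed. This requires their two projections. If $d \geq K$ we store these, in space $O(nd)$; otherwise we recompute them in time $O(K^2)$. The matrices, shifts, thresholds and table also fit in space $O(nd)$.

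By Lemma~\ref{lem:height}, a query needs $2K$ inner products, at most $\log_2 n$ distances for sphere cuts, $O(\log^3 n)$ hash evaluations, and a scan of one leaf. In each attempt at construction, a data point takes part in at most $\log_2 n$ phases. Each involves $O(\log n)$ distances, hash evaluations and sorting passes.
\end{proof}

\subsection{A forest that is correct on every query}

Apart from the data and the hash functions, a tree takes only $O(1)$ words per point. So we can afford $O(d)$ trees, which is enough for a union bound over $2^{O(d)}$ queries. To bring the number of queries down to this, we round $q$ to a lattice, using clearness to find the right spacing. A vote among the trees then leaves only $2n_o$ distances to compute.

\begin{thm}
There is an absolute constant $c > 0$ with the following property. Given $n$ distinct points in $\R^d$, with $d \geq \log_2 n$, and given $2 \leq n_o < n$, one can build in expected polynomial time a structure of size $O(nd) + d \polylog (nd)$ with a deterministic search procedure. With probability at least $1 - 2^{-d}/n$ over the construction, the following hold simultaneously for all $q \in \R^d$ and all $k \leq n$.
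\begin{enumerate}
\item[(a)] The search returns the $k$ nearest neighbors of $q$.
\item[(b)] If $r_k(q) \leq c\, \rho(q)$, and in particular if $\Psi_{k,2}(q) \leq c$, it takes time $O(d n_o) + d \polylog (nd)$.
\end{enumerate}
\label{thm:forest}
\end{thm}
\begin{proof}
Pad the points with zeros so that $d$ is a power of two. Set $\epsilon = 1/(80 C_2)$, $c_1 = \epsilon^2/4$ and $c = c_1/4$. Compute and store $\rho(x)$ for every $x \in S$.

\smallskip\noindent
{\it Step 1: making each tree cheap to query.} Let $U$ be the orthogonal Hadamard matrix times a diagonal matrix of random signs, and let $\gamma = 2 \ln (2n^2 d)$. By Hoeffding's inequality and a union bound, with probability at least $1/2$,
$$ \|Uv\|_\infty^2 \ \leq \ \gamma \|v\|^2/d \quad \mbox{for every difference $v$ of two data points.} $$
Redraw until this holds, fix $U$, and store $Ux$ for all $x \in S$.

Let $\Pi v$ consist of $D = \lceil 8\gamma \ln n \rceil$ coordinates of $Uv$, at independent uniform positions, multiplied by $\sqrt{d/D}$. Then $\E \|\Pi v\|^2 = \|v\|^2$ for every $v \in \R^d$. For a difference of data points, $\|\Pi v\|^2/\|v\|^2$ is an average of $D$ independent variables in $[0,\gamma]$ with mean $1$. By a Chernoff bound it is below $1/4$ with probability at most $e^{-D/(4\gamma)} \leq 1/n^2$. Redraw $\Pi$ until no distance between data points shrinks by more than half. This conditions on an event of probability at least $1/2$, so afterwards
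$$ \E \|\Pi v\| \ \leq \ 2\|v\| \quad \mbox{for every $v \in \R^d$.} $$
Build a carving tree with $p=2$ on $\Pi S$, and route $y$ by routing $\Pi y$. For $x \in S$, the value of $\rho$ at $\Pi x$ in the data set $\Pi S$ is at least $\rho(x)/2$. Averaging Lemma~\ref{lem:path}(b,c) over $\Pi$ gives, for every $y$ and $\omega$,
\begin{align}
\pr(\mbox{$y$ is $\omega$-clear and misses the leaf of $x$}) & \ \leq \ 2C_2 \|y-x\|/\omega, \label{eq:miss} \\
\pr(\mbox{$y$ is not $\omega$-clear}) & \ \leq \ 4C_2 (\|y-x\| + \omega)/\rho(x). \label{eq:clear}
\end{align}
The forest consists of $T = O(d)$ independent such trees, each with its own $\Pi$; we fix $T$ in Step 3. Projected points are not stored, but are recomputed from $Ux$ when needed. So each tree takes $O(n) + \polylog (nd)$ words. Computing $Uy$ takes time $O(d \log d)$, after which $y$ can be routed in time $\polylog (nd)$ per tree.

\smallskip\noindent
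{\it Step 2: producing candidates.} Let $\Lambda = n^2 \sqrt{d}$. A uniformly random unit vector $u$ satisfies $\pr(|u \cdot v| \leq t\|v\|) \leq t\sqrt{d}$ for $v \neq 0$. So after an expected constant number of trials we find a $u$ with $\|x - x'\| \leq \Lambda |u \cdot (x-x')|$ for all $x,x' \in S$. Keep $S$ sorted along $u$.

Given $q$, find the data point $x'$ that minimizes $|u \cdot (q-x')|$, and let $E = \rho(x') + \|q - x'\|$. Go through the powers of two $\omega \in [\epsilon E/(12\Lambda), E]$ in decreasing order. For each, round $q$ to a nearest point $q_\omega$ of the lattice
$$ {\cal L}_\omega \ = \ (\epsilon \omega/\sqrt{d})\, \Z^d , $$
so that $\|q - q_\omega\| \leq \epsilon\omega/2$, and route $q_\omega$ in all the trees without scanning any leaf. Stop at the first $\omega$ for which $q_\omega$ is $\omega$-clear in at least $4T/5$ trees. The {\it candidates} are the data points that occur in more than $T/2$ of the leaves then reached. If no $\omega$ qualifies, there are no candidates.

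There are $O(\log nd)$ values of $\omega$. The votes are counted just once, in time $O(Tn_o)$, using an array of counters that is reset afterwards. There are at most $2n_o$ candidates. So finding them and computing their distances to $q$ takes time $O(dn_o) + d\polylog (nd)$, for every $q$.

\smallskip\noindent
{\it Step 3: the union bound.} We claim that with probability at least $1 - 2^{-d}/n$,
\begin{equation}
\mbox{for all $q \in \R^d$, every $x \in S$ with $\|q-x\| \leq c_1 \rho(x)$ is a candidate.} \tag{$*$}
\end{equation}
For $x \in S$, let $\omega_x$ be the power of two in $(\epsilon\rho(x)/2, \epsilon\rho(x)]$. Consider the triples $(x,\omega,y)$ in which $\omega \in [\omega_x, 6\Lambda\rho(x)]$ is a power of two and $y \in {\cal L}_\omega \cap B(x, \epsilon\omega)$. A ball of radius $r$ in $\R^d$ has volume at most $(r\sqrt{2\pi e/d})^d$. By placing a unit cube around each integer point, we see that the ball contains at most
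\begin{equation}
\Big( (r + \sqrt{d}/2) \sqrt{2\pi e/d} \Big)^d \label{eq:count}
\end{equation}
integer points. For $r = \sqrt{d}$ this is at most $7^d$. So there are $O(7^d n \log nd)$ triples.

For each triple, the event in (\ref{eq:miss}) has probability at most $2C_2\epsilon \leq 1/10$. When $\omega = \omega_x$, the event in (\ref{eq:clear}) has probability at most $8C_2\epsilon = 1/10$. By Hoeffding's inequality, any one of these events occurs in more than $T/5$ trees with probability at most $e^{-T/50}$. Hence for some $T = O(d + \log n) = O(d)$, with probability at least $1 - 2^{-d}/n$, each of them occurs in at most $T/5$ trees. Assume this from now on.

Suppose $\|q-x\| \leq c_1\rho(x)$. The choice of $x'$ gives $|u \cdot (x - x')| \leq 2\|q-x\|$, and so $\|x-x'\| \leq 2\Lambda\|q-x\|$. Since $\rho$ is $1$-Lipschitz,
$$ \rho(x)/2 \ \leq \ \rho(q) \ \leq \ E \ \leq \ \rho(x) + \|q-x\| + 2\|x-x'\| \ \leq \ 6\Lambda\rho(x) . $$
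Thus $\omega_x$ lies in the range searched, and all widths in that range are at most $6\Lambda\rho(x)$. Also $\|q-x\| \leq \epsilon\omega_x/2$. So $(x,\omega,q_\omega)$ is one of our triples for each $\omega \geq \omega_x$ in the range.

The point $q_{\omega_x}$ is $\omega_x$-clear in at least $4T/5$ trees, so the search stops at some $\omega \geq \omega_x$. At that moment $q_\omega$ is $\omega$-clear in at least $4T/5$ trees, and it misses the leaf of $x$ in at most $T/5$ of these. Hence $x$ gets at least $3T/5$ votes. This proves ($*$).

\smallskip\noindent
{\it Step 4: checking the answer.} If there are at least $k$ candidates, let $\hat{x}$ be the one closest to $q$, and $\hat{r}$ the distance to the $k$th closest. If $\hat{r} \leq (c_1/2) \rho(\hat{x})$, return the $k$ closest candidates. In all other cases, scan the whole data set.

If the test passes, every data point $x$ within distance $\hat{r}$ of $q$ has $\rho(x) \geq \rho(\hat{x}) - 2\hat{r} \geq \hat{r}/c_1$. By ($*$) it is a candidate, so the answer is correct. This proves (a).

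If $r_k(q) \leq c\,\rho(q)$, every data point $x$ within distance $r_k(q)$ of $q$ has $\rho(x) \geq \rho(q)/2$, and so $r_k(q) \leq (c_1/2)\rho(x)$. All these points are candidates, $\hat{x}$ is one of them, and $\hat{r} = r_k(q)$. So the test passes, which proves (b).
\end{proof}

\subsection{Is the square root necessary?}

Call a method a {\it single-leaf scheme} if it partitions the data, possibly at random, into parts of at most $n_o$ points, and answers each query from one part. We place no limit on the time or space spent in choosing that part. For $k=1$ such a scheme need never fail, because it can find the nearest neighbor first and then choose its part. For $k=2$, Theorem~\ref{thm:main} is tight.

\begin{thm}
Let $d \geq 1$, let $N \geq 20$ be even, and take $S = \{1, \ldots, N\}^d$ and $n_o = n/2^d$. For every single-leaf scheme there is a query $q$ such that
$$ \pr(\mbox{the scheme fails to return the two nearest neighbors}) \ \geq \ \frac{1}{N} \ \geq \ \frac{\Psi_{2,2}(q)}{57} . $$
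This query has $r_2(q)/r_m(q) \leq 20/(N \sqrt{\log_2 (n/n_o)})$ for all $m > n_o/2$.
\label{thm:lower}
\end{thm}
\begin{proof}
Fix a partition. Let $X$ be uniform on $S$, let $Y$ be its part, and let $X_{-i}$ denote $X$ without its $i$th coordinate. Each part has probability at most $2^{-d}$. By the chain rule and the independence of the coordinates, with entropy measured in bits,
$$ d \ \leq \ H(Y) \ = \ \sum_{i=1}^d I(X_i; Y \mid X_1, \ldots, X_{i-1}) \ \leq \ \sum_{i=1}^d I(X_i; Y \mid X_{-i}) \ = \ \sum_{i=1}^d H(Y \mid X_{-i}) . $$
If $t$ of the $N-1$ edges on an axis-parallel grid line join different parts, then the entropy of $Y$ on that line is at most $\log_2 (1+t) \leq t$. So on average a line has at least one such edge. Averaging over the randomness of the scheme, some fixed edge joins different parts with probability at least $1/N$. Let $q$ be its midpoint. The two nearest neighbors of $q$ are the endpoints, both at distance $1/2$, and the scheme fails whenever they are separated.

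By (\ref{eq:count}), a ball of radius $N\sqrt{d}/40$ contains at most $(\sqrt{2\pi e}\, N/20)^d \leq (N/4)^d \leq n_o/2$ data points. So $r_m(q) \geq N\sqrt{d}/40$ for $m > n_o/2$. Since $\ell_m \leq d+3 \leq 4d$, we get $\rho(q) \geq N/80$ and $\Psi_{2,2}(q) \leq 80/(\sqrt{2} N) \leq 57/N$.
\end{proof}

In particular, the weight $\sqrt{\ell_m}$ cannot be replaced by any function that is $o(\sqrt{\ell_m})$.

Finally, we show that a new tree was needed. At a node with $m$ points, the RP tree of \citet{DS13} projects onto a random direction, draws $\beta$ uniformly from $[1/4,3/4]$, and sends to the left everything strictly below the $\beta$-fractile. We take this to be the $\lceil \beta m \rceil$th smallest projection.

\begin{thm}
Let $e_0, \ldots, e_n$ be orthonormal, let $S = \{e_1, \ldots, e_n\}$, and let $q = e_1 + \epsilon e_0$ with $0 < \epsilon \leq 1$. If $n_o \geq 8$, the RP tree finds the nearest neighbor with probability at most $\exp(-\Omega(\epsilon \log (n/n_o)))$. On the other hand, $\Psi \leq \epsilon \sqrt{\log_2 (8n/n_o)}$.
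\label{thm:rp}
\end{thm}
\begin{proof}
The bound on $\Psi$ is immediate. Consider a node with $m > n_o$ points, including $e_1$. We may take the direction to be a standard Gaussian vector, so that the projections $g_i$ of the $e_i$ are independent standard normals. Let $v$ be the $\lceil \beta m \rceil$th smallest projection among the other $m-1$ points. If $|v| > 2$, then at least $m/8$ of these exceed $2$ in absolute value. By Markov's inequality this has probability at most $8\, \pr(|g_1| > 2) < 1/2$.

Given $|v| \leq 2$, with probability $\Omega(\epsilon)$ we have $v < g_1 < v + \epsilon$ and $g_0 < -1$. Then $v$ is the split point, $e_1$ goes right, and $q$ goes left. Each child has at least $m/8$ points, so the path of $e_1$ has at least $\log_8 (n/n_o)$ splits, each with fresh randomness.
\end{proof}

For instance, take $\epsilon = (\log (n/n_o))^{-3/4}$ and let $n/n_o$ grow. The failure probability of the RP tree tends to $1$, while that of the carving tree tends to $0$.

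\section{Bounding $\Psi$}

For $m \geq 2$ we have $\Phi_m \geq (1 - 1/m)\, r_1/r_m$, and so
\begin{equation}
\Psi \ \leq \ 2 \max_{n_o/2 < m \leq n} \Phi_m \sqrt{\ell_m} . \label{eq:transfer}
\end{equation}
Any bound on $\Phi$ therefore gives a bound on $\Psi$. We work this out for the two data models of \citet{DS13}, with $k=1$ and $p=2$.

\subsection{Doubling measures}

Let $\nu$ be a continuous distribution on $\R^d$ that is a doubling measure of dimension $d_o \geq 2$ on a set ${\cal X}$. This means that $\nu(B(x,tr)) \leq t^{d_o} \nu(B(x,r))$ for all $x \in {\cal X}$, $r > 0$ and $t \geq 1$. Fix $q \in {\cal X}$ and $0 < \delta < 1/2$, and draw the data independently from $\nu$. Theorem~8 of \citet{DS13} states that, with probability at least $1-3\delta$, we have $\Phi_m \leq 6 ((2/m) \ln (1/\delta))^{1/d_o}$ for all $2 \leq m \leq n$.

\begin{cor}
With probability at least $1-3\delta$ over the data, the carving tree fails on $q$ with probability
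$$ O\left( \sqrt{d_o} \left( \frac{\ln (1/\delta)}{n_o} \right)^{1/d_o} \right) . $$
\end{cor}
\begin{proof}
Substitute $m = n_o 2^{\ell_m}/8$ in (\ref{eq:transfer}), and use $\sqrt{\ell}\, 2^{-\ell/d_o} \leq \sqrt{d_o}$ for $\ell > 0$. This gives $\Psi \leq 12 \sqrt{d_o}\, (16 \ln (1/\delta)/n_o)^{1/d_o}$. Now apply Theorem~\ref{thm:main}.
\end{proof}

Leaves of size $O(d_o)^{d_o/2} \ln (1/\delta)$ thus give a small constant failure probability, where the earlier bounds needed $O(d_o)^{d_o} \ln (1/\delta)$. This is an improvement for defeatist search. Structures that backtrack, such as the cover tree \citep{BKL06}, have a $2^{O(d_o)}$ dependence on data of bounded expansion.

\subsection{Documents from a topic model}

Now draw the data independently from a mixture of product distributions on binary vectors. Suppose that in each component all coordinate probabilities lie in $(0,1/2)$ and the expected number of ones is at least $L$. For a binary query $q$, let $v$ be the least integer such that the Hamming ball of radius $v$ around $q$ has mass at least $(8/n) \max(1, \ln (1/\delta))$. Lemma~14 of \citet{DS13} states that, with probability at least $1-3\delta$,
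$$ \Phi_m \ \leq \ 4 \sqrt{\frac{v}{c_o L - \log_2 (n/m)}} $$
whenever the denominator is positive, where $c_o$ is an absolute constant.

\begin{cor}
If this bound on $\Phi_m$ holds and $\log_2 (2n/n_o) \leq c_o L/2$, then the carving tree fails on $q$ with probability $O\big( \sqrt{(v/L) \log_2 (8n/n_o)} \big)$.
\end{cor}
\begin{proof}
For $m > n_o/2$ the denominator is at least $c_o L/2$. Apply (\ref{eq:transfer}) and Theorem~\ref{thm:main}.
\end{proof}

When $v \geq 1$ and $L/v$ is large, it is therefore enough to scan a fraction $2^{-\Omega(L/v)}$ of the documents. The fraction given by the earlier analysis is $2^{-\Omega(\sqrt{L/v})}$.

\appendix

\section{Construction of the bumps}

Here we prove Lemma~\ref{lem:bumps}.

\medskip
\begin{proof}
Let $a = \vol(B(0,\sqrt{s}))/\lambda^s$, so that $\lambda^{-s} \leq a \leq 1/8$. Draw $N = \lfloor 1/a \rfloor$ independent uniform points from $[0,\lambda)^s$, and let $Z$ consist of all their translates by $\lambda\Z^s$. Define $f_z(y)$ by clipping
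$$ 2\sqrt{s} \left( \min\Big( \sqrt{s}, \ \min_{z' \in Z \setminus \{z\}} \|y - z'\| \Big) - \|y - z\| \right) $$
to the interval $[0,1]$. This expression is $4\sqrt{s}$-Lipschitz. It is positive only if $z$ is the unique closest point of $Z$ to $y$ and $\|y-z\| < \sqrt{s}$. This gives (a) and (b).

Divide $[0,\lambda)^s$ into $t^s$ cubes of side $1/(4s)$, where $t = 16s^2$. Each has diameter $1/(4\sqrt{s})$. Call a cube {\it good} if exactly one point $z \in Z$ is within distance $\sqrt{s}$ of its lowest corner, and that point is within distance $\sqrt{s} - 1/\sqrt{s}$. The unclipped expression is then at least $2$ at the corner, so $f_z = 1$ on the whole cube. A ball of radius less than $\lambda/2$ contains at most one translate of each sampled point. So a cube is good with probability
$$ N a (1 - 1/s)^s (1-a)^{N-1} \ \geq \ \frac{1}{2} \cdot \frac{1}{4} \cdot \frac{1}{e} \ > \ \frac{1}{22} . $$
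Hence, with probability at least $1/44$, at least a $1/44$ fraction of the cubes are good. This gives (c).

For each cube, the table lists the points of $Z$ within distance $\sqrt{s} + 1/(4\sqrt{s})$ of its lowest corner. These points determine all the $f_z$ on that cube. The length of a list is binomial with mean at most $(1 + 1/(4s))^s < 2$. It exceeds $t$ with probability at most $(2e/t)^t \leq t^{-t/2}$, using $t \geq 64$. So all lists have length at most $t$, except with probability $t^{s - t/2} < 1/100$. This gives (d).

Both conditions hold with probability at least $1/44 - 1/100 > 1/100$, and both can be checked in time $s^{O(s)}$. Repeat until they hold.
\end{proof}

\end{document}
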